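\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Update-Interval Law for Safe Meta-Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A retrained policy can be worse than the one in use, so a deployment plan has to weigh delay against the chance of a harmful update. Zhou, Li and Zhu (2026) showed that, over $T$ periods with a budget $\epsilon$ on the expected number of harmful updates, the optimal waiting time in their continuous model is $[L-\frac32\log L+O(1)]/I(u)$. Here $L=\log(T/\epsilon)$ and $I(u)$ is half the squared local signal-to-noise ratio. We give a short, self-contained proof. It compares the optimizer with the allocation that gives every update the same risk, and uses the monotonicity of Mills' ratio to bound the distance between the two. The bound is explicit and holds for every horizon and budget, so no asymptotic analysis of a Lagrange multiplier is needed. The same monotonicity gives the regret and the number of updates of the exact integer problem from a single estimate, with a second-order term for the number of updates.
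\end{abstract}

\section{Introduction}

A system that is retrained on a growing dataset produces a stream of candidate policies. Later candidates are better on average, but any one of them may be worse than its predecessor. An operator who fixes the deployment dates in advance must therefore wait long enough for the expected gain to exceed the noise by a safe margin, and loses value while waiting.

\citet{zlz}, henceforth ZLZ, determine the right length of this wait when policy value follows a diffusion. Their main theorem (Theorem~1 there and here) says that the wait, measured in units of the local signal-to-noise ratio, is $L-\frac32\log L+O(1)$ throughout the horizon. Their proof goes through the size of a Lagrange multiplier. It expands the risk rate and its derivative, follows the multiplier to $0$ and to $\infty$ to show that the budget can be met, shows that the optimizer diverges uniformly, finds the asymptotics of the multiplier, and then solves the stationarity equation by successive substitution.

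We replace these steps by one comparison. Consider the \emph{equal-risk allocation}, in which the scaled wait is a constant $z$ that exhausts the budget. One explicit solution of the stationarity equation lies below $z$ everywhere, and another lies above $z$ everywhere. Some solution between them therefore exhausts the budget, and it is the optimizer. Marginal risk falls by a factor of at least $e$ per unit of scaled wait, so all of these solutions lie within a fixed distance of $z$. This constructs the optimizer and locates it at the same time, without taking a limit. One evaluation of the Gaussian tail then gives the size of $z$. Appendix~\ref{app:main} contains the whole proof, including the facts it needs about the Gaussian tail.

The consequences for integer schedules also become simpler. For the regret, ZLZ use a weighted Jensen inequality and a rounding of the continuous optimizer that requires a bound on its derivative. For the number of updates they use a separate two-parameter limiting argument. We obtain both results by observing that the budget directly bounds the total amount by which the waits fall short of their target.

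\paragraph{Related Work}
Safe policy improvement controls the risk of replacing a baseline policy \citep{pirotta,thomas}. Recent work also treats safe testing of a fixed policy library \citep{qiao} and replanning with a limited number of updates \citep{musavi}. The problem studied here is that of ZLZ, and theirs is the only earlier proof of the interval law that we know. The model and the laws for waiting time, risk, regret and update count are due to them. We also keep their change of variables, their stationarity equation, and their local expansions of risk and regret. Our contribution is the shorter route from these ingredients to the results.

The continuous problem is a separable convex allocation problem. Its solution by equalizing marginal returns is classical \citep{deguenin,everett}, as is bracketing the multiplier in numerical methods; see \citet{pat08} and \citet{ps15}. Here the bracket is anchored at the equal-risk allocation, and its width is the error term of the theorem.

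The monotonicity and the leading asymptotics of Mills' ratio are also classical \citep{gordon,baricz}, and the convexity of Gaussian error probabilities is a standard tool in power allocation \citep{loyka}. We derive the properties we need from one integral, so no proof below depends on a cited result.

\section{Problem Setup}
\label{sec:setup}

Candidate policies $\pi_1,\dots,\pi_T$ become available in periods $1,\dots,T$. Their random population values $V_t=V(\pi_t)$ follow the model of ZLZ.

\begin{assumption}[It\^o diffusion]
\label{asm:ito}
For Lipschitz functions $\mu,\sigma:[0,1]\to(0,\infty)$ that do not depend on $T$, a constant $V_0$, and a standard Brownian motion $W$,
\[
V_t=V_0+\frac1T\int_0^t\mu(s/T)\dd s+\frac1T\int_0^t\sigma(s/T)\dd W_s,\qquad 0\le t\le T.
\]
\end{assumption}

This assumption is in force throughout. It covers the strictly positive $C^1$ coefficients required in Appendix~C.1 of ZLZ.

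A \emph{meta-policy} is a deterministic map $m$ from $\{1,\dots,T\}$ to itself with $m(t)\le t$. It uses $\pi_{m(t)}$ in period $t$. An update is \emph{unsafe} if it lowers the value. Maximizing expected deployed value under a budget $\epsilon>0$ on unsafe updates is the same as minimizing regret:
\begin{equation}
\label{eq:discrete}
\min_m\ \Reg_T(m)=\frac1T\sum_{t=1}^T\E[V_t-V_{m(t)}]
\qquad\text{s.t.}\qquad
\sum_{t=2}^T\PP\{V_{m(t)}<V_{m(t-1)}\}\le\epsilon .
\end{equation}
There are finitely many meta-policies and never updating is feasible, so the minimum $\Reg_T^\star(\epsilon)$ is attained.

\begin{lemma}[Newest-policy reduction]
\label{lem:newest}
Every optimizer of \eqref{eq:discrete} has $m(t)\in\{m(t-1),t\}$ for $t\ge2$.
\end{lemma}

We may therefore work with \emph{schedules} $0=t_0<t_1<\dots<t_K<t_{K+1}=T$. A schedule has $K$ updates, holds of length $h_k=t_{k+1}-t_k$, and normalized times $u_k=t_k/T$. An integer schedule uses $\pi_{t_k+1}$ in periods $t_k+1,\dots,t_{k+1}$. For $k<K$, the update that ends hold $k$ has risk $p_k=\PP\{V_{t_{k+1}+1}<V_{t_k+1}\}$. For a schedule in continuous time we put $p_k=\PP\{V_{t_{k+1}}<V_{t_k}\}$. The last hold carries no risk.

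\section{Theoretical Analysis}
\label{sec:theory}

The results are numbered as in ZLZ and proved in Appendix~\ref{app:proofs}. Write
\begin{gather*}
L=\log\frac T\epsilon,\qquad \ell=L-\frac32\log L,\\
I=\frac{\mu^2}{2\sigma^2},\qquad A=\frac\mu I,\qquad w=\frac{\mu}{I^2},\qquad
B=\int_0^1A(u)\dd u,\qquad D=\int_0^1I(u)\dd u .
\end{gather*}
Subscripts $-$ and $+$ on $\mu$, $I$ and $w$ denote the minimum and maximum over $[0,1]$. Theorem~\ref{thm:main} needs no upper bound on $L$. The other three results concern the regime
\begin{equation}
\label{eq:regime}
L\to\infty,\qquad L^3=O(T),
\end{equation}
which contains the range $T^{-a_0}\le\epsilon\le\bar\epsilon$, with $a_0$ and $\bar\epsilon$ fixed, treated by ZLZ. Implied constants depend only on $\mu$, $\sigma$ and, where it is assumed, the constant in \eqref{eq:regime}.

A waiting-time function $h:[0,1]\to(0,\infty)$ \emph{generates} a schedule through $t_{k+1}=\min\{t_k+h(u_k),T\}$. With $\Phi$ the standard normal distribution function, the continuous problem of ZLZ is
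\begin{equation}
\label{eq:continuous}
\min_{h>0\text{ measurable}}\ \int_0^1\mu(u)h(u)\dd u
\qquad\text{s.t.}\qquad
\int_0^1\frac{\Phi\bigl(-\mu(u)\sqrt{h(u)}/\sigma(u)\bigr)}{h(u)}\dd u\le\frac\epsilon T .
\end{equation}

\begin{lemma}[Leading-order approximation]
\label{lem:approx}
Under \eqref{eq:regime}, the optimal value of \eqref{eq:continuous} is $2T\Reg_T^\star(\epsilon)+O(1)$.
\end{lemma}

This lemma explains the interest of \eqref{eq:continuous}, but none of the other proofs uses it. Now put
\[
Q(x)=\Phi(-\sqrt{2x}),\qquad f(x)=Q(x)/x .
\]
In terms of the scaled wait $x(u)=I(u)h(u)$, problem \eqref{eq:continuous} reads
\begin{equation}
\label{eq:scaled}
\min_{x>0}\ \int_0^1A\,x\dd u\qquad\text{s.t.}\qquad\int_0^1I\,f(x)\dd u\le\frac\epsilon T .
\end{equation}
The equal-risk allocation is the constant $x\equiv z$, where $z>0$ is the unique solution of $Df(z)=\epsilon/T$.

\begin{theorem}[Update interval]
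\label{thm:main}
For every $T$ and $\epsilon>0$, problem \eqref{eq:continuous} has a continuous minimizer $h_T^\star$, unique up to null sets, and
\begin{equation}
\label{eq:explicit}
|I(u)h_T^\star(u)-z|\le\log\frac{w_+}{w_-}\qquad\text{for all }u\in[0,1].
\end{equation}
As $L\to\infty$, uniformly in $u$,
\begin{equation}
\label{eq:law}
h_T^\star(u)=\frac1{I(u)}\Bigl[L-\frac32\log L+O(1)\Bigr].
\end{equation}
\end{theorem}

Formula \eqref{eq:law} is the theorem of ZLZ. The bound \eqref{eq:explicit} shows where its two growing terms come from: both belong to the equal-risk allocation. Optimizing over time moves the scaled wait by an amount that is bounded independently of the horizon and the budget. This bounded adjustment still changes the risk of each update by a constant factor.

\begin{corollary}[Risk per update]
\label{cor:risk}
Under \eqref{eq:regime}, the schedule generated by $h_T^\star$ satisfies, uniformly in $k<K$,
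\[
p_k\sim\frac{\epsilon L}{TB}\,\frac{\mu(u_k)}{I(u_k)^2}.
\]
For the integer schedule generated by $\lceil h_T^\star\rceil$, the two sides agree up to constant factors.
\end{corollary}

The last result returns to the exact problem \eqref{eq:discrete}.

\begin{corollary}[Regret and number of updates]
\label{cor:regret}
Under \eqref{eq:regime},
\begin{equation}
\label{eq:regret}
\Reg_T^\star(\epsilon)=\frac B{2T}\Bigl[L-\frac32\log L\Bigr]+O(T^{-1}).
\end{equation}
Every optimal integer schedule, and also the schedule generated by $h_T^\star$, satisfies
\begin{gather}
\sum_{k=0}^K|I(u_k)h_k-\ell|=O(T/L),\label{eq:average}\\
K=\frac{TD}{\ell}+O(T/L^2)\sim\frac TL\int_0^1I(u)\dd u .\label{eq:count}
\end{gather}
\end{corollary}

ZLZ prove \eqref{eq:regret} and the leading term of \eqref{eq:count}. The error term in \eqref{eq:count} is small enough to show the effect of the correction $-\frac32\log L$ on the count. Since $K$ has order $T/L$, estimate \eqref{eq:average} says that the holds of an exact optimizer obey \eqref{eq:law} on average.

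\section{Conclusion}

The update-interval law follows from a comparison with the equal-risk allocation, and the regret and count follow from a bound on the total shortfall of the holds. Both arguments rest on the fact that shortening a scaled wait by one unit multiplies its risk, and its marginal risk, by at least $e$.

Two directions remain. First, the proof of \eqref{eq:explicit} applies unchanged to any risk rate $f$ such that $f$ and $-f'$ are decreasing bijections of $(0,\infty)$ and $-e^xf'(x)$ decreases. It would be useful to identify non-Gaussian learners with such rates. Second, \eqref{eq:average} controls an exact integer optimizer only on average. Neither ZLZ nor this paper proves \eqref{eq:law} for each of its nonterminal holds.

\appendix
\section*{Appendices}
\numberwithin{equation}{section}

\section{Additional details for Section~\ref{sec:setup}}

\begin{proof}[Proof of Lemma~\ref{lem:newest}]
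Let $m$ be optimal. Let $1=j_0<\dots<j_K$ be the values of its running maximum, first attained at times $s_0<\dots<s_K$, and define $\tilde m(t)=\max\{j_k:j_k\le t\}$. If $V_{j_{k+1}}<V_{j_k}$, then $m$ makes an unsafe update at some time in $(s_k,s_{k+1}]$. These intervals are disjoint, so $\tilde m$ never makes more unsafe updates than $m$, and is feasible. Also $\tilde m(t)\ge\max_{s\le t}m(s)\ge m(t)$. Since $\E V_t$ is strictly increasing, optimality forces $m=\tilde m$, which has the stated form.
\end{proof}

\section{Proofs for Section~\ref{sec:theory}}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{(I) The Gaussian tail.}
Let $c_0=1/(2\sqrt\pi)$ and $g=-f'$. Substituting $y^2/2=x+s$ in $Q(x)=(2\pi)^{-1/2}\int_{\sqrt{2x}}^\infty e^{-y^2/2}\dd y$, and using $Q'(x)=-c_0e^{-x}x^{-1/2}$, we get
\begin{equation}
\label{eq:tail}
e^xQ(x)=c_0\int_0^\infty\frac{e^{-s}}{\sqrt{x+s}}\dd s,
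\qquad
e^xg(x)=\frac{c_0}{x^{3/2}}+\frac{e^xQ(x)}{x^2}.
\end{equation}
Thus $e^xF(x)$ is positive and decreasing for each $F\in\{Q,f,g\}$, which means that
\begin{equation}
\label{eq:slope}
y-x\le\log\frac{F(x)}{F(y)}\qquad\text{for }0<x\le y.
\end{equation}
As $f$ and $g$ are continuous and blow up at $0$, both are decreasing bijections of $(0,\infty)$. Dominated convergence in \eqref{eq:tail} gives $Q(x)\sim c_0e^{-x}x^{-1/2}$ as $x\to\infty$.

\paragraph{(II) Comparison with equal risk.}
For $c\in[w_-,w_+]$ define $x_c(u)$, a continuous function of $(c,u)$, by
\begin{equation}
\label{eq:xc}
g(x_c(u))=g(z)\,\frac{w(u)}c .
\end{equation}
By \eqref{eq:slope}, $|x_c(u)-z|\le|\log(w(u)/c)|\le\log(w_+/w_-)$. We have $x_c\le z$ everywhere when $c=w_-$, and $x_c\ge z$ everywhere when $c=w_+$. By the intermediate value theorem, some $c$ therefore satisfies $\int_0^1If(x_c)\dd u=Df(z)=\epsilon/T$.

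This $x_c$ solves \eqref{eq:scaled}. Indeed, $f$ is strictly convex because $g$ is strictly decreasing, so $f$ lies above its tangents. For any feasible $x$ of finite cost, using $Iw=A$,
\[
0\ge\int_0^1I\,\{f(x)-f(x_c)\}\dd u
\ge\int_0^1I\,g(x_c)\,(x_c-x)\dd u
=\frac{g(z)}c\int_0^1A\,(x_c-x)\dd u .
\]
The second inequality is strict unless $x=x_c$ almost everywhere. Hence $h_T^\star=x_c/I$ is the unique minimizer, and \eqref{eq:explicit} holds.

\paragraph{(III) The size of $z$.}
As $L\to\infty$,
\[
f(\ell)\sim c_0e^{-\ell}\ell^{-3/2}=c_0e^{-L}(L/\ell)^{3/2}\sim c_0e^{-L}=c_0D\,f(z).
\]
So $z=\ell+O(1)$ by \eqref{eq:slope}, and \eqref{eq:explicit} gives \eqref{eq:law}. \qed

\subsection{Proof of Corollary~\ref{cor:risk}}

For any schedule write $x_k=I(u_k)h_k$. The increment of $V$ over a window of length $h$ is Gaussian with mean $\bar\mu h/T$ and variance $\bar v h/T^2$, where $\bar\mu$ and $\bar v$ are the averages of $\mu(\cdot/T)$ and $\sigma(\cdot/T)^2$ over the window. It is negative with probability $Q(\bar\mu^2h/(2\bar v))$. The coefficients are positive and Lipschitz, so under either convention for $p_k$,
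\begin{equation}
\label{eq:local}
p_k=Q\bigl(x_k+O(h_k^2/T)\bigr)\qquad(k<K,\ h_k\ge1).
\end{equation}
When $h_k=O(L)$, the error in the argument is $o(1)$ by \eqref{eq:regime}.

Let $x^\star=Ih_T^\star=\ell+O(1)$. We find the constant in the corollary by the normalization that ZLZ use for their multiplier. By \eqref{eq:tail}, $f\sim g$ at infinity, so \eqref{eq:xc} gives $f(x^\star(u))\sim\kappa w(u)$ uniformly, with $\kappa=g(z)/c$. Integrating against $I$ gives $\epsilon/T\sim\kappa B$. For the schedule generated by $h_T^\star$, therefore,
\[
p_k\sim Q(x^\star(u_k))=x^\star(u_k)f(x^\star(u_k))\sim\frac{\epsilon L}{TB}\,w(u_k).
\]
Rounding a hold up adds $O(1)$ to the argument of $Q$ in \eqref{eq:local}. Since $Q(x)\sim c_0e^{-x}x^{-1/2}$, this changes the value by a factor bounded above and away from zero. \qed

\subsection{Proof of Corollary~\ref{cor:regret} and Lemma~\ref{lem:approx}}

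Sums run over $0\le k\le K$ unless stated otherwise, and $y^+=\max\{y,0\}$. For each fixed $a$, the asymptotics of $Q$ give
\begin{equation}
\label{eq:unit}
Q(\ell+a)\sim c_0e^{-a}\,\epsilon L/T .
\end{equation}
If a schedule has $\sum h_k^2=O(TL)$, then the Riemann sums of the Lipschitz functions $A$ and $I$ satisfy
\begin{equation}
\label{eq:riemann}
\sum A(u_k)h_k=TB+O(L),\qquad\sum x_k=TD+O(L),
\end{equation}
because hold $k$ contributes an error $O(h_k^2/T)$.

\paragraph{(I) A formula for the regret.}
The mean $\E[V_{t+j}-V_t]$ is $j/T$ times an average of $\mu$. Summing over $0\le j<h_k$ within each hold of an integer schedule gives
\begin{equation}
\label{eq:exact}
2T^2\Reg_T=\sum\mu_kh_k(h_k-1),
\end{equation}
where $\mu_k$ is a weighted average of $\mu$ on $[u_k,u_{k+1}]$. Suppose that $\Reg_T=O(L/T)$. Then $\sum h_k^2=O(TL)$, because $\mu_k\ge\mu_-$ and $\sum h_k=T$. Replacing $h_k-1$ by $h_k$ in \eqref{eq:exact} costs $O(T)$. Replacing $\mu_k$ by $\mu(u_k)$ costs at most a constant times
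\[
T^{-1}\sum h_k^3\le T^{-1}\Bigl(\sum h_k^2\Bigr)^{3/2}=O\bigl(\sqrt{TL^3}\bigr)=O(T).
\]
Since $\mu(u_k)h_k^2=A(u_k)h_kx_k$, the first part of \eqref{eq:riemann} yields
\begin{equation}
\label{eq:gap}
2T^2\Reg_T=TB\ell+G+O(T),\qquad G=\sum A(u_k)h_k\,(x_k-\ell).
\end{equation}

\paragraph{(II) Upper bound by equal risk.}
Fix $a\ge0$ with $c_0I_+e^{1-a}<1$, and take the integer schedule generated by $\lceil(\ell+a)/I\rceil$. It makes at most $TI_+/\ell$ updates. For large $T$, each has risk at most $Q(\ell+a-1)$ by \eqref{eq:local}, so the schedule is feasible by \eqref{eq:unit}. All its holds, including the last, have $x_k\le\ell+a+I_+$. Hence its regret is $O(L/T)$ by \eqref{eq:exact}, and it has $G\le O(T)$. An optimal schedule has no larger regret, so it too satisfies \eqref{eq:riemann} and \eqref{eq:gap}, with $G\le O(T)$.

\paragraph{(III) The budget bounds the shortfall.}
Consider an optimal schedule. If $k<K$ and $x_k<\ell$, then $h_k=O(L)$, and for large $T$ we get from \eqref{eq:local} and \eqref{eq:slope} that
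\[
p_k\ge Q(x_k+1)\ge e^{\ell-x_k}Q(\ell+1)\ge(\ell-x_k)\,Q(\ell+1).
\]
The risks sum to at most $\epsilon$, and the last hold falls short by at most $\ell$. By \eqref{eq:unit},
\begin{equation}
\label{eq:short}
\sum(\ell-x_k)^+\le\frac{\epsilon}{Q(\ell+1)}+\ell=O(T/L).
\end{equation}
The negative terms of $G$ have weights $A(u_k)h_k=O(L)$, so their total size is $O(T)$. Together with (II) this gives $G=O(T)$, and \eqref{eq:gap} becomes \eqref{eq:regret}. Lemma~\ref{lem:approx} follows, since the optimal value of \eqref{eq:continuous} is $B\ell+O(1)$ by Theorem~\ref{thm:main}.

\paragraph{(IV) Counting.}
By (III), the positive terms of $G$ also total $O(T)$. Their weights $A(u_k)h_k=w(u_k)x_k$ are at least $w_-\ell$, so $\sum(x_k-\ell)^+=O(T/L)$. With \eqref{eq:short}, this proves \eqref{eq:average} for an optimal schedule.

For the schedule generated by $h_T^\star$, Theorem~\ref{thm:main} gives $x_k=\ell+O(1)$ for $k<K$ and $x_K=O(L)$. Hence $K=O(T/L)$ and $\sum h_k^2=O(TL)$, and \eqref{eq:average} holds here too.

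In both cases, \eqref{eq:average} and the second part of \eqref{eq:riemann} give
\[
(K+1)\,\ell=\sum x_k+O(T/L)=TD+O(T/L).
\]
Dividing by $\ell$ proves \eqref{eq:count}. \qed

\end{document}
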